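# The Price of a Stale Normalizer: Sharp Rates and Attractors for Doubly Separable Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** DS-MLR partitions both the data and the parameters of multinomial logistic regression by freezing every log-partition function for one pass. We ask what this freezing costs. With step size $\eta$ per pass and regularization $\lambda$, the answer is governed by the ratio $\eta^2/\lambda$. When the ratio is small, a pass is a contraction. When it is large, the attractor has worst-case Hausdorff dimension $\Theta(\eta^2/\lambda)$, and the classifier can be made to follow a prescribed differential equation forever. This happens on a strongly convex objective with arbitrarily small steps. The worst-case limiting suboptimality is also $\Theta(\eta^2/\lambda)$, and accuracy $\epsilon$ takes $\Theta(\lambda^{-3/2}\epsilon^{-1/2})$ passes under the best bounded schedule. This sharpens the published $O(\epsilon^{-2})$ guarantee and, up to logarithms, exceeds the cost with fresh normalizers by the square root of the condition number.

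## 1 Introduction

This paper concerns multinomial logistic regression (MLR) when neither the data nor the model fits on one machine. The obstacle to splitting both is the log-partition function, which couples all the classes. The DS-MLR method of Raman et al. [13] stores one normalizer per data point and holds it fixed while the class vectors travel around a ring of workers. The normalizers are recomputed at the end of the pass.

The analysis in [13] bounds the resulting gradient error by $O(\eta)$. Any incremental gradient method makes an error of this size, so one might expect staleness to be free.

It is not free. Consider a point that is classified with near certainty. Its true loss has almost no gradient or curvature. With its normalizer frozen, however, the point resists every change in the score of its own class. Motion within a pass is thereby converted into a force along directions where only the regularizer pushes back. We measure this effect up to constant factors in Table 1.

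| | Fresh normalizers | DS-MLR |
|---|---|---|
| A pass is always a contraction for | $\eta\le N$ | $\eta\lesssim\sqrt\lambda$ (sharp) |
| Attractor dimension | $0$ | $\Theta(\eta^2/\lambda)$ |
| Limiting suboptimality | $O(\eta^2)$ | $\Theta(\eta^2/\lambda)$ |
| The same, with random sharding | $O(\eta^2/N)$ | $\Theta(\eta^2/(\lambda N))$ |
| Passes to accuracy $\epsilon$ | $\tilde O(\lambda^{-1}\epsilon^{-1/2})$ | $\Theta(\lambda^{-3/2}\epsilon^{-1/2})$ |

*Table 1: Worst-case behavior on $N$ points of norm at most 1. The left column is known. The theorems give the parameter ranges for the right column.*

Our contributions are:

1. We bound the *dimension of the attractor* by $1600\,\eta^2/\lambda$, for any number of points, features, classes and workers. Three classes attain this order.
2. We show that, started from zero, DS-MLR can *follow any prescribed vector field* that points into a ball.
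3. We prove *matching upper and lower convergence rates*. The lower bound covers every bounded schedule, and the extra factor $1/\lambda$ in the limiting suboptimality survives random sharding.

Section 2 reviews earlier work, and Section 3 defines the method. Section 4 states the results on dynamics, Section 5 states those on convergence, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Gopal and Yang [6] decouple the classes with the same variational bound and minimize it alternately. Raman et al. [13] replace the inner minimization by one incremental pass and state an $O(1/\sqrt T)$ rate. Fagan and Iyengar [4] and Iashchinskaia and Gladin [7] update the normalizers stochastically, modifying the method to control large exponentials. The instability found here has a different cause, since every stale probability stays within a factor 2 of its value at the start of the pass.

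With fresh normalizers the method is incremental gradient descent. For $\lambda$-strongly convex sums of smooth convex components, Liu and Zhou [9, Theorem 4.6] prove the rate $\tilde O(\lambda^{-2}T^{-2})$ for $T\gtrsim1/\lambda$, improving on [11, 12]. Kim, Cha and Yun [8] show that this is tight for constant steps. They also obtain $\Omega(\lambda^{-3}T^{-2})$ using *nonconvex* components. DS-MLR turns out to have this slower rate although all its components are convex. Our upper rate bound uses the descent argument of [12], and our treatment of random orders uses the partial-sum estimates of [11].

Gradient descent on logistic regression can cycle when the step is large [10]. Our steps are arbitrarily small. Volume contraction [3] and unstable manifolds [2] are the classical tools for estimating attractor dimension; see [14]. Approximating a vector field by sigmoids comes from the theory of recurrent networks [5], and a related universality result holds for learning in games [1]. The new ingredients here are a trace bound for the effect of staleness and the datasets that make the bounds sharp.

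## 3 Multinomial Logistic Regression and DS-MLR

The data are $(x_i,y_i)$ for $i\le N$, with $x_i\in\mathbb R^D$, $\|x_i\|\le1$ and $y_i\in\{1,\dots,K\}$. Let $y_{ik}$ be the indicator of $y_i=k$. For $W=(w_1,\dots,w_K)$, with the Frobenius norm, the objective is

$$L(W)=\frac1N\sum_i f_i(W),\qquad f_i(W)=\frac\lambda2\|W\|^2-w_{y_i}^Tx_i+\log\sum_k e^{w_k^Tx_i}.\tag1$$

Write $W^*$ for the minimizer and $\operatorname{gap}(W)=L(W)-L(W^*)$.

A *pass* of synchronous DS-MLR first sets $b_i=-\log\sum_k e^{w_k^Tx_i}$. Each class $k$ then visits every point once, in an order $\pi_k$, and performs

$$w_k\leftarrow w_k-\frac\eta N\Big(\lambda w_k-y_{ik}x_i+e^{w_k^Tx_i+b_i}x_i\Big).\tag2$$

This is the incremental form, with the same step scaling, analyzed in the appendix of [13]. Allowing a separate order for each class covers a ring with any number of workers. The iterate after $t$ passes is $W^t$, with $W^0=0$. The *fresh* method uses one common order and recomputes $b_i$ just before point $i$ is visited.

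Throughout,

$$0<\lambda\le\tfrac12,\qquad 0<\eta\le\tfrac1{30},\qquad R=\eta^2/\lambda .$$

Each $f_i$ is then $\lambda$-strongly convex and 1-smooth. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute except in Appendix C.

## 4 Dynamics of DS-MLR

Fix $\eta$ and the orders, so that a pass is a smooth map $\Phi$. It sends the ball $\Omega=\{\|W\|\le4/\lambda\}$ into itself (Lemma 1). The *attractor* $\mathcal A=\bigcap_t\Phi^t(\Omega)$ is compact, satisfies $\Phi(\mathcal A)=\mathcal A$, and attracts every orbit in $\Omega$. For the fresh method it is a single point.

**Theorem 1.**

*(a) For every dataset and all orders, $\dim_H\mathcal A\le1600R$. If $R<1/800$, then $\Phi$ is a contraction on $\Omega$.*

*(b) Whenever $R\ge C$, there is a three-class dataset with a common order for which $\Phi$ has a fixed point with at least $cR$ unstable directions, and $\dim_H\mathcal A\ge cR$.*

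The idea behind (a) is that the true curvature absorbs all the expansion caused by staleness, except for a quadratic form of trace $O(\eta^3)$. The regularizer contracts every direction by about $\eta\lambda$, so only $O(R)$ directions can expand. Part (b) needs just one worker.

The next theorem shows that complicated motion also occurs on the trajectory from the standard initialization.

**Theorem 2.** *Let $F$ be a continuous vector field on the closed unit ball $B\subset\mathbb R^n$, with $\langle F(u),u\rangle<0$ on the boundary, and let $\epsilon>0$. There is $R_0=R_0(F,\epsilon)$ with the following property. Whenever $R\ge R_0$, there are a two-class dataset with three shards, a scalar $\nu>0$ and a time $t_0$ such that the first $n$ coordinates $u^t$ of $\nu(w_1^t-w_2^t)$ remain in $B$ and satisfy*

$$\|u^t\|\le\epsilon\quad(t\le t_0),\qquad \Big\|\frac{u^{t+1}-u^t}{\eta\lambda}-F(u^t)\Big\|\le\epsilon\quad(t\ge t_0).$$

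*Class 1 must visit the shards in their given order. The orders are otherwise arbitrary and may change between passes.*

For example, let $F$ be planar, with an attracting periodic orbit on the circle of radius $1/4$ about $(1/4,0)$. For small $\epsilon$, the label predicted for the second coordinate vector changes infinitely often.

## 5 Convergence

Decreasing steps drive $R$ to zero, so the results above are consistent with the convergence theorem of [13]. The cost of staleness then appears in the rate.

**Theorem 3.**

*(a) For every dataset and all orders, which may change between passes, a constant step gives $\limsup_t\operatorname{gap}(W^t)\le162R$. The schedule $\eta_t=3/(\lambda t+90)$ gives*

$$\operatorname{gap}(W^T)\le\frac{4374}{\lambda^3T^2}.$$

*(b) For every $\lambda\le c$ and every $N$ divisible by 5, there are a dataset with $K=2$, $D=3$ and an order such that every schedule with $\eta_t\le1/30$ gives*

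$$\operatorname{gap}(W^T)\ge c\min\Big\{1,\frac1{\lambda^3T^2}\Big\}\qquad\text{for all }1\le T\le e^{c/\sqrt\lambda}.$$

*On the same dataset, every constant step $\eta\ge e^{-c/\sqrt\lambda}$ gives $\liminf_t\operatorname{gap}(W^t)\ge cR$.*

Thus accuracy $\epsilon$ takes $\Theta(\lambda^{-3/2}\epsilon^{-1/2})$ passes for $e^{-c/\sqrt\lambda}\le\epsilon\le c$. The lower bound comes from an error in $w_1-w_2$, so recentering the class vectors does not remove it.

These lower bounds choose where the points are placed. Random placement gains a factor $N$, as it does for the fresh method, but the factor $1/\lambda$ remains.

**Theorem 4.** *Let $R\le c$. Suppose the data are permuted once, uniformly at random, so that each $\pi_k$ is uniform and is reused in every pass. Let $\bar W=\lim_tW^t$. Then every dataset satisfies $\mathbb E\operatorname{gap}(\bar W)\le CR/N$. For every $\lambda\le c$ and $N$ divisible by 5, some dataset with $K=2$, $D=3$ satisfies $\mathbb E\operatorname{gap}(\bar W)\ge cR/N$.*

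## 6 Conclusion

The ratio $\eta^2/\lambda$ determines the worst-case stability threshold, attractor dimension and limiting suboptimality of synchronous DS-MLR. Our results do not cover the asynchronous variant or steps $\eta$ that grow with $N$. We also do not know whether the threshold in Theorem 2 can be lowered to $O(n)$ as $\eta\to0$, which is the order Theorem 1 suggests.

## References

[1] G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.

[2] A. V. Babin, M. I. Vishik. Attractors of partial differential evolution equations and estimates of their dimension. *Russian Math. Surveys* 38, 1983.

[3] A. Douady, J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290, 1980.

[4] F. Fagan, G. Iyengar. Unbiased scalable softmax optimization. arXiv:1803.08577.

[5] K. Funahashi, Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 1993.

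[6] S. Gopal, Y. Yang. Distributed training of large-scale logistic models. ICML, 2013.

[7] E. Iashchinskaia, E. Gladin. Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.

[8] Y. Kim, J. Cha, C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. ICML, 2025.

[9] Z. Liu, Z. Zhou. On the last-iterate convergence of shuffling gradient methods. ICML, 2024.

[10] S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.

[11] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

[12] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR* 22, 2021.

[13] P. Raman, S. Srinivasan, S. Matsushima, X. Zhang, H. Yun, S. V. N. Vishwanathan. DS-MLR: exploiting double separability for scaling up distributed multinomial logistic regression. arXiv:1604.04706.

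[14] R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer, 1997.

## A One pass

Consider a pass from $W$ to $W^+$. Let $p_{ik}$ be the softmax probabilities at $W$. Let $\Delta_{ik}$ be the displacement of $w_k$ just before it meets point $i$. Put

$$\delta_{ik}=x_i^T\Delta_{ik},\qquad q_{ik}=p_{ik}e^{\delta_{ik}},\qquad |\Delta|^2=\frac1N\sum_{i,k}\|\Delta_{ik}\|^2 .$$

Summing (2) gives the exact formula

$$W^+=W-\eta(\nabla L(W)+E),\qquad E_k=\frac1N\sum_i\big[\lambda\Delta_{ik}+(q_{ik}-p_{ik})x_i\big].\tag3$$

**Lemma 1.** *If $W\in\Omega$, then $W^+$ lies in the interior of $\Omega$, every $\|\Delta_{ik}\|\le7\eta$, and $\|E\|\le\frac52|\Delta|\le18\eta$. Moreover,*

$$\operatorname{gap}(W^+)\le(1-\eta\lambda)\operatorname{gap}(W)+162\eta^3.\tag4$$

*If all steps are at most $\bar\eta$, then*

$$\|W^t\|\le2\sqrt{2(\log K)/\lambda}+18\min\{\bar\eta/\lambda,\ \bar\eta^2t\}.\tag5$$

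*Proof.* Put $G_k=\lambda\|w_k\|+\frac1N\sum_i(2p_{ik}+y_{ik})$, so that $\|G\|\le7$. A step replaces the displacement $\Delta$ by

$$(1-\eta\lambda/N)\Delta-\tfrac\eta N\big[\lambda w_k+(q_{ik}-y_{ik})x_i\big].$$

Since $e^{7\eta}<2$, induction gives $\|\Delta_{ik}\|\le\eta G_k$ and $q_{ik}\le2p_{ik}$. It follows from (2) that $\|W^+\|\le e^{-\eta\lambda}\|W\|+3\eta<4/\lambda$. The bound on $E$ uses $|e^\delta-1|\le2|\delta|$.

By smoothness, $L(W^+)\le L(W)-\frac\eta2\|\nabla L(W)\|^2+\frac\eta2\|E\|^2$. Together with $\|\nabla L\|^2\ge2\lambda\operatorname{gap}$, this gives (4). Finally, $\|W^+-W^*\|\le(1-\eta\lambda)\|W-W^*\|+18\eta^2$ and $\frac\lambda2\|W^*\|^2\le\log K$ give (5). ∎

The next lemma computes how one group of points reacts to the displacement caused by another.

**Lemma 2.** *Let $K=2$, $W\in\Omega$ and $w=w_1-w_2$. Then*

$$w^+=(1-\eta\lambda)w+\frac\eta N\sum_ic_ix_i+O(\eta^2\lambda),\qquad c_i=2(y_{i1}-p_{i1})+O(\eta).$$

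*Suppose class 1 begins with a set I of points followed by a set II, all labelled 1. Put $g_i=p_{i2}$, $\hat g=\max_{i\in\mathrm{II}}g_i$ and $\kappa=\frac1N\sum_{j\in\mathrm I}g_jx_j$. Then for $i\in\mathrm{II}$,*

$$c_i=2g_i-\eta\,x_i^T\kappa+O\big(\eta(\eta+\hat g+\lambda\|W\|)\big).$$

*Proof.* The first claim is (3) with $c_i=(y_{i1}-q_{i1})-(y_{i2}-q_{i2})$.

For $j\in\mathrm I\cup\mathrm{II}$ we have $1-q_{j1}=g_j+O(\eta)$. Hence $\Delta_{i1}=\eta\kappa+O(\eta(\eta+\hat g+\lambda\|W\|))$ for $i\in\mathrm{II}$. Now substitute $q_{i1}=1-g_i+\delta_{i1}+O(\eta g_i+\eta^2)$ and $q_{i2}=g_i+O(\eta g_i)$. ∎

**Rescaling.** If all features are multiplied by $r\le1$, then $rW^t$ is the DS-MLR trajectory on the original features with parameters $(r^2\eta,\lambda/r^2)$. The objective values agree, and $R$ becomes $r^6R$. In the constructions below we may therefore assume that the steps are smaller than any chosen constant.

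## B Dimension of the attractor

### B.1 Proof of Theorem 1(a)

Let $J$ be the derivative of $\Phi$ at $W\in\Omega$, and fix a direction $V=(v_k)$. Put $z_{ik}=x_i^Tv_k$. The derivative of $p_{ik}$ in this direction is $r_{ik}=p_{ik}(z_{ik}-\sum_lp_{il}z_{il})$. Define

$$Q=\langle V,\nabla^2L(W)V\rangle=\lambda\|V\|^2+\frac1N\sum_{i,k}\frac{r_{ik}^2}{p_{ik}},\qquad \Gamma=\frac1N\sum_{i,k}p_{ik}z_{ik}^2 .$$

As a quadratic form in $V$, $\Gamma$ has trace $\frac1N\sum_i\|x_i\|^2\le1$.

Let $\xi_{ik}$ be the derivative of $\Delta_{ik}$. A step transforms it by

$$\xi\leftarrow\Big(I-\frac\eta N(\lambda I+q_{ik}x_ix_i^T)\Big)\xi-\frac\eta N\big(\lambda v_k+e^{\delta_{ik}}r_{ik}x_i\big).$$

The matrix here has norm at most 1. Throughout the pass, including at its end,

$$\|\xi_{ik}\|\le\eta Z_k,\qquad Z_k=\lambda\|v_k\|+\frac2N\sum_i|r_{ik}|.\tag6$$

Cauchy–Schwarz gives $\|Z\|\le3\sqrt Q$, so $\|JV-V\|\le3\eta\sqrt Q$. Summing the steps,

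$$(JV-V)_k=-\frac\eta N\sum_i\big[\lambda v_k+e^{\delta_{ik}}r_{ik}x_i+\lambda\xi_{ik}+q_{ik}x_ix_i^T\xi_{ik}\big].\tag7$$

Take the inner product with $V$. Replacing $e^{\delta_{ik}}$ by 1 and dropping the terms in $\xi$ gives $-\eta Q$. By Cauchy–Schwarz, the three corrections satisfy

$$\frac1N\sum_{i,k}|(e^{\delta_{ik}}-1)r_{ik}z_{ik}|\le14\eta\sqrt{Q\Gamma},\qquad \frac1N\sum_{i,k}\lambda|v_k^T\xi_{ik}|\le3\eta Q,$$

$$\frac1N\sum_{i,k}q_{ik}|z_{ik}|\,\|\xi_{ik}\|\le6\eta\sqrt{Q\Gamma}.$$

Therefore $\|JV\|^2\le\|V\|^2-2\eta Q+15\eta^2Q+40\eta^2\sqrt{Q\Gamma}$. Using $15\eta\le\frac12$ and $40\eta^2\sqrt{Q\Gamma}\le\frac\eta2Q+800\eta^3\Gamma$, we obtain

$$\|JV\|^2\le(1-\eta\lambda)\|V\|^2+800\eta^3\,\Gamma.\tag8$$

If $800R<1$, this makes $\Phi$ a contraction on the convex set $\Omega$, and $\mathcal A$ is a point.

Otherwise let $n=\lfloor800R\rfloor+1\le1600R$. We may assume $n\le KD$. By (8), the squares of the $n$ largest singular values of $J$ sum to at most $n(1-\eta\lambda)+800\eta^3<n$. By the AM–GM inequality, their product is uniformly less than 1.

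The Douady–Oesterlé theorem [3] states that if $\Phi$ is $C^1$ near a compact set $\mathcal A=\Phi(\mathcal A)$, and the product of the $n$ largest singular values of its derivative is uniformly less than 1 on $\mathcal A$, then $\dim_H\mathcal A\le n$. This completes the proof. ∎

### B.2 Proof of Theorem 1(b)

Take $\eta$ small and $R$ large. Set

$$\mu=\eta/324,\qquad n=\lfloor\mu^2/(432\lambda)\rfloor\ge cR .$$

All constants below are independent of $n$.

**The data.** Let $a,\ell\in\{1,2\}$, $j\le n$ and $s=\pm1$, and write $\bar a=3-a$. Take orthonormal vectors $e_0$, $e_{a\ell}$, $h_{aj}$, and put

$$\phi_{a\ell j}=h_{aj}+(-1)^\ell\mu\,h_{\bar aj},\qquad x_{a\ell js}=\tfrac13\big[(-1)^a\ell\,e_0+e_{a\ell}+s\,\phi_{a\ell j}\big].$$

These vectors have norm at most 1. A pass consists of three blocks of length $N/3$, each of which cycles through a fixed list:

1. the point $e_0$ with labels $1,1,3$;
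2. every $x_{a\ell js}$, once with label $a$ and once with label 3;
3. the point $e_0$ with labels $2,2,3$.

Let $N\to\infty$ with everything else fixed. One run through a list is an Euler step for the list's average vector field, with local error $O(N^{-2})$ in $C^1$. The iterates are bounded by Lemma 1. Hence the pass maps converge in $C^1(\Omega)$ to a map $\Phi_\infty$, which freezes $b$ and follows each of the three averaged flows for time $\eta/3$. Lemma 1, (3), (6) and (7) hold in the limit, with sums read as averages.

Let $\mathcal B$ consist of the parameters supported on $e_0$ and the $e_{a\ell}$. Let $\mathcal V_j$ be the six-dimensional space supported on $h_{1j},h_{2j}$. The averaged flows commute with the reflection that negates $\mathcal V_j$, so they preserve $\mathcal B$. Brouwer's theorem gives a fixed point $\bar W\in\mathcal B$ of $\Phi_\infty$, interior to $\Omega$. At $\bar W$, the derivative $J$ and all intermediate derivatives preserve $\mathcal B$ and each $\mathcal V_j$.

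**Step 1: probabilities and displacements.** By (3), $\|\nabla L(\bar W)\|\le18\eta$. Strong convexity and $\lambda\le\eta^2$ give $\lambda\|\bar W\|=O(\eta)$. Hence $\frac1N\sum_i(p_{ik}-y_{ik})x_i=O(\eta)$.

The middle points of type $(a,\ell)$ share their probabilities and have total weight $1/12$. The $e_{a\ell}$ coordinate therefore shows that, at these points,

$$p_a=\tfrac12+O(\eta),\qquad p_3=\tfrac12+O(\eta).$$

The $e_0$ coordinate then shows that all three probabilities at the point $e_0$ are $\frac13+O(\eta)$.

Consequently the first block displaces $(w_1,w_2,w_3)$ by $\frac\eta9(e_0,-e_0,0)+O(\eta^2)$, and the middle block moves it by only $O(\eta^2)$. Throughout the middle block, points of type $(a,\ell)$ have

$$e^{\delta_a}=1-12\ell\mu+O(\eta^2),\qquad e^{\delta_3}=1+O(\eta^2).\tag9$$

**Step 2: the remaining class is negligible.** Fix $(a,\ell)$. Let $\omega_k=\bar w_k^Te_{a\ell}$, and let $\bar q_k,\bar y_k$ be the averages of $q_{ik},y_{ik}$ over points of this type. The $e_{a\ell}$ coordinate of the fixed-point equation is

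$$36\lambda\omega_k=\bar y_k-\bar q_k+O(\eta\lambda).$$

Since $\bar y_{\bar a}=0$, we get $\lambda\omega_{\bar a}\le O(\eta^2)$. By (9), $\bar q_a+\bar q_3\le1-6\mu+O(\eta^2)$, so $\lambda(\omega_a+\omega_3)\ge c\eta$. By Step 1, the $e_0$ coordinates of the three class vectors differ by $O(\eta)$. Thus

$$p_{\bar a}\le e^{-c\eta/\lambda}=O(\lambda^2),\qquad p_ap_3=\tfrac14\big[(p_a+p_3)^2-(p_a-p_3)^2\big]=\tfrac14+O(\eta^2).\tag{10}$$

**Step 3: $J-I$ is invertible on $\mathcal B$.** Let $H=\nabla^2L(\bar W)-\lambda I$, so that $(HV)_k=\frac1N\sum_ir_{ik}x_i$. For $V\in\mathcal B$, reading off coordinates as in Step 1 gives $\max|r_{ik}|\le C\|HV\|$. Then (6) and (7) yield

$$JV-V=-\eta(\lambda V+HV)+O\big(\eta^2(\lambda\|V\|+\|HV\|)\big).$$

Because $H\succeq0$, we have $\|\lambda V+HV\|^2\ge\lambda^2\|V\|^2+\|HV\|^2$. The first term therefore dominates.

**Step 4: $J$ is unstable on each $\mathcal V_j$.** Take $V\in\mathcal V_j$ and drop the index $j$. Only middle points with this index see $V$. For each $(a,\ell)$ they have weight $1/(12n)$. Put $\zeta_{a\ell}=(v_a-v_3)^T\phi_{a\ell}$. By (10), up to errors $O(\lambda^2\|V\|)$, these points have

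$$r_a=-r_3=\tfrac s{12}(1+O(\eta^2))\zeta_{a\ell},\qquad r_{\bar a}=0 .$$

Let $M=\frac{432n}\eta(J-I)$ on $\mathcal V_j$, and let $\Lambda=432n\lambda=\mu^2(1+O(1/n))$. Average (7) over $s$ and use (9) to get

$$(MV)_a\approx-\Lambda v_a-\sum_\ell(1-12\ell\mu)\zeta_{a\ell}\phi_{a\ell},\qquad (MV)_3\approx-\Lambda v_3+\sum_{a,\ell}\zeta_{a\ell}\phi_{a\ell}.\tag{11}$$

The terms in $\xi$ contribute $O(\max\|\xi\|)$ to $MV$, since $n\lambda\le1$. By (6), the total error in (11) is

$$O\big((\eta^2+\eta/n)\max|\zeta_{a\ell}|+\eta\lambda\|V\|\big).$$

Use the following coordinates on $\mathcal V_j$:

$$\alpha_a=(v_a-v_3)^Th_a,\qquad u_{\bar a}=\Big(v_{\bar a}-\frac{v_a+v_3}2\Big)^Th_a,\qquad \theta_a=(v_1+v_2+v_3)^Th_a .$$

Then $\zeta_{a\ell}=\alpha_a+(-1)^\ell\mu(u_a+\alpha_{\bar a}/2)$. Write $\varepsilon=\eta+1/n$. Up to errors $O(\eta\|\alpha\|+\varepsilon\eta^2\|(u,\theta)\|)$, the $h_a$ coordinates of $MV+\mu^2V$ for the classes $a$, $\bar a$ and 3 are respectively

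$$-2\alpha_a+12\mu^2u_a,\qquad -2\mu^2u_{\bar a},\qquad 2\alpha_a+2\mu^2u_{\bar a}.$$

In the splitting into $\alpha$ and $(u,\theta)$, this says

$$M=\begin{pmatrix}-4I+O(\eta)&O(\eta^2)\\ O(\eta)&\mu^2(M_0+O(\varepsilon))\end{pmatrix}.$$

Here $M_0$ is the map $u_a'=-4u_a-6u_{\bar a}$, $\theta_a'=12u_a-\theta_a$, whose eigenvalues are $2,-10,-1,-1$. Taking a Schur complement gives, uniformly for $0\le\rho\le3$,

$$\det(M-\rho\mu^2I)=\mu^8\big[16(\rho-2)(\rho+10)(\rho+1)^2+O(\varepsilon)\big].$$

For small $\varepsilon$ this is negative at $\rho=0$ and positive at $\rho=3$. Hence $M$ is invertible and has a positive eigenvalue.

**Step 5: finite $N$.** We have shown that $J-I$ is invertible and that $J$ has at least $n$ eigenvalues greater than 1. By $C^1$ convergence and the implicit function theorem, for large $N$ the map $\Phi$ has a fixed point near $\bar W$ with at least $n$ eigenvalues of modulus greater than 1.

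The map $\Phi$ is locally invertible there, since its derivative is within $3\eta$ of the identity. Its local unstable manifold has dimension at least $n$. Every point of that manifold has a backward orbit in $\Omega$, and so belongs to $\mathcal A$. ∎

## C Prescribed dynamics

We prove Theorem 2. Constants may now depend on $F$ and $\epsilon$. We take $\eta$ and $1/R$ small after fixing them. Write $\tau=\eta\lambda$ and $\sigma(z)=1/(1+e^{-z})$.

**The target field.** Choose $\beta\in(0,\frac12)$ such that $\langle F(u),u\rangle\le-\beta$ whenever $\|u\|\ge1-\beta$. We may assume $\epsilon\le\beta/2$. Put

$$s_0=\frac\epsilon{10(1+\max\|F\|)},\qquad \chi(s)=\min\{1,\max(s,0)/s_0\}.$$

For $U=(u,s)$ in $\mathcal C=B\times[-2,2]$, define

$$G(U)=\big(\chi(s)F(u)-\chi(-s)F(-u),\ 1-s\big).$$

The function $G(U)+U$ is a constant plus an odd function.

The uniformly closed span of the functions $\sigma(-a^TU)$ contains the constants. By differentiating in the scale of $a$ at zero, it contains every odd power of a linear form, because the odd Taylor coefficients of $\sigma$ are nonzero. It therefore contains all odd polynomials, and hence all odd continuous functions. Choose $a_j,d_j\in\mathbb R^{n+1}$, $j\le m$, with

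$$\Big\|\sum_j\sigma(-a_j^TU)d_j-U-G(U)\Big\|\le\epsilon/2\quad\text{on }\mathcal C.\tag{12}$$

**The data.** Let $N=3m$, $M=8\max\|d_j\|$ and $\nu=4MN^2\lambda/\eta=O(\eta/R)$. In $\mathbb R^{n+1}\times\mathbb R^m\times\mathbb R$, take for each $j$:

- in shard I, the point $(\nu a_j,\ e_j/2,\ 0)$ with label 1;
- in shard II, the point $(d_j/M,\ -e_j/2,\ 1/2)$ with label 1;
- in shard III, the point $(-\nu a_j,\ e_j/2,\ 0)$ with label 2.

Write $w_1-w_2=(U/\nu,v,\gamma)$. Let $g_j,c_j$ be the quantities of Lemma 2 for shard II. By (5), $\lambda\|W^t\|=O(\eta)$, so that lemma gives

$$
\begin{aligned}
c_j&=2g_j+\tfrac\eta{4N}\sigma(-a_j^TU-v_j/2)+O(\eta^2+\eta\hat g),\\
U^+&=(1-\tau)U+\tfrac{\nu\eta}{MN}\textstyle\sum_jc_jd_j+O(\nu\eta^2/R),\\
\gamma^+&=(1-\tau)\gamma+\tfrac\eta{2N}\textstyle\sum_jc_j+O(\eta^2/R),\\
v_j^+&=(1-\tau)v_j-\tfrac\eta N(\psi_j+g_j)+O(\eta^2),
\end{aligned}\tag{13}
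$$

where $\psi_j=\sigma(-a_j^TU+v_j/2)-\sigma(-a_j^TU-v_j/2)$. We argue up to the first exit of $U$ from $\mathcal C$, and show in Step 3 that there is none.

**Step 1: shard II becomes confidently classified.** The quantity $\psi_j$ has the sign of $v_j$, and $c\min(|v_j|,1)\le|\psi_j|\le|v_j|$. Since $g_j\ge0$, induction gives the one-sided bound $v_j^t\le C\eta$.

The main term of each $c_j$ is therefore at least $2g_j+c\eta$. With $A=\frac\eta N\sum_jc_j$, it follows that $A\ge c\eta^2$ and $\frac\eta N\sum_j|c_j|\le2A$. Since $\|d_j\|/M\le1/8$, for large $R$ we get

$$\|U^+\|/\nu\le(1-\tau)\|U\|/\nu+A/3,\qquad \gamma^+\ge(1-\tau)\gamma+A/3 .$$

Hence $\|U^t\|/\nu\le\gamma^t$ and $\gamma^t\ge c(\eta/\lambda)(1-e^{-\tau t})$. Every point of shard II has margin at least $\frac38\gamma^t-1$.

**Step 2: the transient ends before $U$ has moved far.** By (5), $\|U^t\|\le C(R^{-1/2}+\tau t)$. Choose a constant $s_1>0$ such that, with $t_1=\lceil s_1/\tau\rceil$, we have $\|U^t\|\le s_0$ for $t\le2t_1$.

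For $t\ge t_1$, Step 1 gives $g_j\le e^{1-c/\eta}\le\eta^2$. Therefore

$$|v_j^+|\le|v_j|-c\eta\min(|v_j|,1)+O(\eta^2).$$

At time $t_1$ we have $|v_j|=O(\eta/\lambda)$ by (5). Within $O(1/\lambda+\eta^{-1}\log(1/\eta))$ further passes, which is fewer than $t_1$, the quantity $|v_j|$ becomes and remains $O(\eta)$.

Thus $c_j=\frac\eta{4N}\sigma(-a_j^TU)+O(\eta^2)$ for $t\ge2t_1$. By the choice of $\nu$,

$$U^+=U+\tau\Big[\sum_j\sigma(-a_j^TU)d_j-U+O(\eta+1/R)\Big].$$

With (12), this gives $\|U^+-U-\tau G(U)\|\le\epsilon\tau$.

**Step 3: trapping.** From time $2t_1$, the coordinate $s$ increases by at least $\tau/2$ per pass while $s\le1/4$, and decreases while $s\ge3/2$. Its steps are $O(\tau)$. So it lies in $[s_0,2]$ at all times from $t_0=2t_1+\lceil4s_0/\tau\rceil$ onward.

Until $t_0$ we have $\|u\|\le s_0+5s_0(\max\|F\|+\epsilon)\le\epsilon$. From $t_0$ on, the first component of $G$ equals $F(u)$, which gives the claimed estimate. Finally, $\|u^+\|^2\le\|u\|^2-\tau\beta+O(\tau^2)$ whenever $\|u\|\ge1-\beta$. Hence $U$ never leaves $\mathcal C$. ∎

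## D Rates of convergence

### D.1 Proof of Theorem 3

**Upper bounds.** The constant-step claim follows from (4). For the schedule, put $s=t+90/\lambda$ and $A=4374/\lambda^3$. We show by induction that $\operatorname{gap}(W^t)\le A/s^2$. At $t=0$ this follows from $\operatorname{gap}(0)\le\|\nabla L(0)\|^2/(2\lambda)\le1/(2\lambda)$. By (4), the next gap is at most

$$(1-3/s)A/s^2+A/s^3=A(s-2)/s^3\le A/(s+1)^2 .$$

**The data for the lower bounds.** By rescaling, assume all steps are below a small absolute constant. Take five shards, each holding $N/5$ copies of one labelled point:

$$(e_1,1),\qquad\big(\tfrac12(e_2-e_1),1\big),\qquad(e_1,2),\qquad(\sqrt\lambda\,e_2,1),\qquad(\sqrt\lambda\,e_3,1).\tag{14}$$

Class 1 begins with the first two shards, called I and II. Write $w=w_1-w_2=(v,\gamma,\gamma')$, and let $g=\sigma((v-\gamma)/2)$ be the probability of class 2 on shard II.

**The drift.** Lemma 2 gives

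$$v^+=(1-\eta\lambda)v+\tfrac\eta5\big[2\sigma(-v)-2\sigma(v)-g+O(\eta)\big].$$

The bracket is bounded, and it is negative for $v\ge1/2$. Hence $v\le1$ always. By (5), $\lambda\|W\|$ is below a small constant, so on shard II

$$c_i=2g+\tfrac\eta{10}\sigma(-v)+O\big(\eta(\eta+g+\lambda\|W\|)\big)\ge\eta/50 .$$

Let $\psi(z)=\lambda z-\frac25\sqrt\lambda\,\sigma(-\sqrt\lambda z)$, whose derivative lies in $[\lambda,2\lambda]$. Then

$$\gamma^+\ge\gamma-\eta\psi(\gamma)+\eta^2/500-O(\eta^2\sqrt\lambda),\qquad (\gamma')^+=\gamma'-\eta\psi(\gamma')+O(\eta^2\sqrt\lambda).$$

By induction, $d=\gamma-\gamma'$ stays nonnegative and satisfies

$$d^{t+1}\ge(1-2\lambda\eta_t)d^t+\eta_t^2/1000.\tag{15}$$

**The optimum.** Mark values at $W^*$ by a subscript $*$. The optimality conditions give $v_*\le0$, $\psi(\gamma'_*)=0$ and $\psi(\gamma_*)=g_*/5$. Consequently

$$\gamma_*\ge\gamma'_*\ge\frac1{6\sqrt\lambda},\qquad g_*\le e^{-1/(12\sqrt\lambda)},\qquad 0\le d_*\le g_*/\lambda.\tag{16}$$

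Strong convexity gives $\operatorname{gap}(W)\ge\frac\lambda4\|w-w_*\|^2\ge\frac\lambda8(d-d_*)^2$.

**Arbitrary schedules.** Suppose first that $\sum_{t<T}\eta_t\le1/(10\lambda)$. Each pass increases $|\gamma'|$ by at most $\eta_t\sqrt\lambda$. Thus $|\gamma'|\le1/(10\sqrt\lambda)$ at time $T$, and (16) gives $\operatorname{gap}(W^T)\ge1/900$.

Otherwise take the shortest final segment of passes whose steps sum to more than $1/(10\lambda)$. That sum is at most $1/(5\lambda)$, so the product of the factors $1-2\lambda\eta_t$ over the segment is at least $1/2$. By (15) and Cauchy–Schwarz,

$$d^T\ge\frac1{2000}\sum_{\text{segment}}\eta_t^2\ge\frac c{\lambda^2T}.$$

For $T\le e^{1/(20\sqrt\lambda)}$ and small $\lambda$, the right side exceeds $2d_*$. Hence $\operatorname{gap}(W^T)\ge c/(\lambda^3T^2)$.

**Constant steps.** Here (15) gives $\liminf d^t\ge\eta/(2000\lambda)$. This exceeds $2d_*$ when $\eta\ge e^{-1/(20\sqrt\lambda)}$, so $\liminf\operatorname{gap}(W^t)\ge cR$. ∎

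### D.2 Proof of Theorem 4

By Theorem 1(a), $\bar W$ exists and is the unique fixed point in $\Omega$. Put $\varepsilon=\operatorname{gap}(\bar W)$. Define the partial sums

$$S_{ik}=\frac1N\sum_{j\text{ before }i\text{ in }\pi_k}\nabla_{w_k}f_j(W^*),$$

and define $|S|$ in the same way as $|\Delta|$. The gradients $\nabla f_j(W^*)$ have mean zero and mean squared norm at most 2. Hence $|S|^2\le2$, and the variance formula for sampling without replacement gives $\mathbb E|S|^2\le2/N$.

Smoothness and convexity give $\frac1N\sum_j\|\nabla f_j(\bar W)-\nabla f_j(W^*)\|^2\le2\varepsilon$. Summing (2) over initial parts of the pass from $\bar W$, and bounding the errors as in Lemma 1, we obtain

$$|\Delta+\eta S|\le\eta\sqrt{2\varepsilon}+\tfrac52\eta|\Delta|,\qquad\text{so}\qquad|\Delta|\le2\eta\big(|S|+\sqrt{2\varepsilon}\big).\tag{17}$$

**Upper bound.** At the fixed point, $\nabla L=-E$. Therefore $2\lambda\varepsilon\le\|E\|^2\le C\eta^2(|S|^2+\varepsilon)$. For small $R$ this gives $\varepsilon\le CR|S|^2$, and we take expectations.

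**Lower bound.** Use the points (14) in random order, keeping the names I and II for the first two groups. By (4), $\varepsilon\le162R$, so $\|\bar W-W^*\|\le18\sqrt{R/\lambda}$. For small $R$ and $\lambda$, (16) then gives $g\le\lambda$ along the whole segment from $W^*$ to $\bar W$.

On this segment, the function

$$e_2^T\nabla_{w_1}L=\lambda e_2^Tw_1-\tfrac15\sqrt\lambda\,\sigma(-\sqrt\lambda\gamma)-g/10$$

has gradient $O(\lambda)$. It vanishes at $W^*$, so $|e_2^TE_1|\le C\sqrt{\lambda\varepsilon}$. On the other hand, (3) and $\eta\le\sqrt\lambda$ give

$$e_2^TE_1=\frac1{2N}\sum_{i\in\mathrm{II}}x_i^T\Delta_{i1}+O(\sqrt\lambda\,|\Delta|).$$

Put $X=\frac1N\sum_{i\in\mathrm{II}}x_i^TS_{i1}$. Combining these estimates with (17),

$$\eta^2X^2\le C\lambda\varepsilon+C\eta^2\lambda|S|^2.\tag{18}$$

To bound $\mathbb EX^2$ from below, generate $\pi_1$ by sorting independent uniform times $T_j\in[0,1]$. With $\alpha_j=\frac12(e_2-e_1)^T\nabla_{w_1}f_j(W^*)$,

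$$X=\frac1{N^2}\sum_{i\in\mathrm{II}}\sum_j\alpha_j\,\mathbf 1[T_j<T_i].$$

For $j\in\mathrm I$ we have $\alpha_j=\frac12\sigma(-v_*)+O(\sqrt\lambda)\ge\frac15$, and $\mathbb E[X\mid T_j]$ equals a constant minus $\alpha_jT_j/(5N)$. After centering, these conditional expectations are projections of $X$ onto mutually orthogonal subspaces. Thus

$$\mathbb EX^2\ge\sum_{j\in\mathrm I}\operatorname{Var}\mathbb E[X\mid T_j]\ge c/N .$$

Taking expectations in (18), with $\lambda$ small, gives $\mathbb E\varepsilon\ge cR/N$. ∎

### D.3 The fresh method

For completeness, we verify the known entries of Table 1 other than the pass count, which is from [9]. Each fresh step $W\mapsto W-\frac\eta N\nabla f_i(W)$ is a contraction for $\eta\le N$, so the pass has a unique fixed point $\bar W$.

Its inner iterates $W_i$ satisfy $\sum_i\nabla f_i(W_i)=0$. Convexity and smoothness give

$$f_i(\bar W)-f_i(W^*)\le\langle\nabla f_i(W_i),\bar W-W^*\rangle+\tfrac12\|W_i-\bar W\|^2 .$$

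Averaging yields $\operatorname{gap}(\bar W)\le\frac12|\Delta|^2$. For $\eta\le1/30$, the bound (17) also holds here, because each $\nabla f_i$ is 1-Lipschitz. Hence $\operatorname{gap}(\bar W)\le5\eta^2|S|^2$. This is at most $10\eta^2$ for every order, and at most $10\eta^2/N$ in expectation for a random order. ∎
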